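# Network-Independent Local Regret with Optimal-Order Global Regret for Online Exp-Concave Optimization over Time-Varying Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study $n$ agents that face differentiable, Lipschitz, exp-concave losses on a compact convex subset of $\mathbb R^m$ and communicate over time-varying unbalanced digraphs. The *local regret* charges each agent its own loss. The *global regret* of an agent evaluates its decisions on the losses of all agents. Isolated agents can make the first small, and agreeing agents the second. We give one deterministic algorithm that does both. Over $T$ rounds its local regret is $O(nm\log T)$, with no dependence on the topology. Every agent also has global regret $O(n\Delta m(\log T+\log(2\Delta)\sqrt{\log T}))$, where $\Delta$ is the unknown flooding time of the network. For large $T$, both orders are optimal in the worst case. The agents need identifiers and know $n$, $T$ and the loss parameters. They compute exact log-concave integrals, relay $O(n\Delta m)$ numbers per message, and use $2m+1$ function values and two gradients per round. Some extra queries are necessary: for large $\Delta$, a deterministic algorithm that sees only values and gradients at its own decisions, and has such a local regret, must suffer global regret polynomial in $T$.

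**INDEX TERMS** Distributed online optimization, exp-concave losses, time-varying unbalanced digraphs, exponential weights, regret lower bounds.

## I. INTRODUCTION

In online convex optimization, a decision is made before its cost is known, and performance is measured by regret against the best fixed decision. Portfolio selection and online estimation have exp-concave losses. For such losses, the online Newton step and continuous exponential weights both achieve regret $O(m\log T)$ in dimension $m$ [1].

Two notions of regret are used when the losses are spread over a network; see [2] for a comparison. The local regret records what the agents actually pay. The global regret records whether each agent has learned a decision that is good for the whole network. For convex and strongly convex losses on fixed undirected graphs, Wan et al. [3] obtained nearly optimal global regret.

For exp-concave losses on time-varying unbalanced digraphs, Wu and Tian [4] proposed a Newton step projection algorithm with row-stochastic weights. Their main theorem states that the local regret is at most $C+C'\log T$. The constants depend on the mixing rate of the network, on the eigenvalues of the Newton matrices, and on a lower bound for the average squared gradient norm. We do not use their analysis, whose inequality (21) replaces unequal weights by their minimum in a sum with terms of either sign.

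The closest recent work is by Qiu, Zhang and Wan [5]. On a fixed undirected graph with spectral gap $1-\sigma_2$, their decentralized Newton step has global regret $O(nm(1-\sigma_2)^{-1/2}\log^2T)$. They also prove a lower bound of order $nm(1-\sigma_2)^{-1/2}\log(T/n)$. Their agents agree up to a negligible error, so their local regret is essentially equal to their global regret and carries the same network factor.

That factor can be removed from the local regret by not communicating, as noted in [6] for convex losses. Isolated Newton steps give $O(nm\log T)$, but their global regret can be linear in $T$. The question is therefore whether the bound in [4] can be made independent of the network while every agent still learns the global objective at the best possible rate. We know of no earlier algorithm that does this for exp-concave losses.

We answer the question affirmatively under the loss and connectivity assumptions of [4]. Let $\beta$ be the curvature parameter used there, and let $\Delta$ be the flooding time.

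1. Our algorithm has local regret at most $25nm\beta^{-1}\log T$ on every graph sequence. On jointly strongly connected sequences, every agent also has global regret $O(n\Delta m\beta^{-1}(\log T+\log(2\Delta)\sqrt{\log T}))$ (Theorem 3).
2. For large $T$, neither order can be improved in the worst case, even by an algorithm designed for only one of the two regrets (Theorem 4). Compared with algorithms whose agents agree, the worst-case local regret is smaller by a factor of order $\Delta$.
3. For deterministic algorithms and large $\Delta$, the two guarantees cannot be combined through a logarithmic bound on the accumulated disagreement. Nor can they be combined using only values and gradients at the agents' own decisions (Theorem 5). For losses with Lipschitz gradients, one gradient per round does suffice (Corollary 1).

Our model allows larger messages, more queries and heavier computation than [4] and [5]. Remark 1 lists these costs.

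The algorithm builds on known tools: exponential weights on quadratic surrogates [1], [7], geometric pooling of beliefs [8], the conservation of weight used in push-sum [9], and tuning by accumulated slack, as in AdaHedge [10]. We add two ingredients. The first is an adaptive consensus gain whose cost is paid by the disagreement it removes. The second is a single extra cutting plane per round, which accounts for the behavior of a loss at other agents' decisions.

Section II sets up the problem. Section III presents the algorithm and its analysis. Section IV gives the worst-case examples, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATION

The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. We write $[a]_+=\max\{a,0\}$, and $e_l$ is the $l$th unit vector. Logarithms are natural unless a base is shown.

For probability densities $p,p'$, the relative entropy is $\mathrm{KL}(p\|p')$. The Hellinger distance $h$ is defined by $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It is a metric, it bounds the total variation distance from above, and $h^2\le\mathrm{KL}$.

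### B. DISTRIBUTED ONLINE OPTIMIZATION PROBLEM

In round $t=1,\dots,T$, where $T\ge2$, each agent $i\in\{1,\dots,n\}$ chooses $x_i(t)\in\mathcal X$. The loss $f_{t,i}$ is then revealed to that agent alone. Let $x^*$ minimize $\sum_{t,i}f_{t,i}$ over $\mathcal X$. The local regret, which is the regret of [4], and the global regret of agent $j$ are

$$R_T=\sum_{t,i}\big(f_{t,i}(x_i(t))-f_{t,i}(x^*)\big),\qquad R_{T,j}=\sum_{t,i}\big(f_{t,i}(x_j(t))-f_{t,i}(x^*)\big).$$

*Assumption 1:* The set $\mathcal X\subset\mathbb R^m$ is convex and compact, with diameter at most $D$.

Passing to the affine hull, we may suppose that $\mathcal X$ has nonempty interior.

*Assumption 2:* Each $f_{t,i}$ is differentiable, $\|\nabla f_{t,i}\|\le L$ on $\mathcal X$, and $e^{-\alpha f_{t,i}}$ is concave on $\mathcal X$.

Throughout, we set

$$\beta=\tfrac12\min\Big\{\frac1{4LD},\alpha\Big\},\qquad \eta=\frac\beta4,\qquad \Lambda=2m\log T,\qquad \sigma=\frac D{\sqrt\Lambda}.$$

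Thus $\eta LD\le1/32$ and $\Lambda>1$.

*Lemma 1 [1]:* Under Assumptions 1 and 2, every loss $f$ and all $x,y\in\mathcal X$ satisfy

$$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\tfrac\beta2\big(\nabla f(x)^\top(y-x)\big)^2.$$

Fix $x_0\in\mathcal X$. Let $\mu$ be the probability measure on $\mathcal X$ with density proportional to $\exp(-\|x-x_0\|^2/(2\sigma^2))$. For a continuous convex function $\Psi$ on $\mathcal X$, define

$$\Phi(\Psi)=-\log\int e^{-\Psi}d\mu,\qquad P[\Psi]=e^{\Phi(\Psi)-\Psi}\mu .$$

Then $\Phi(0)=0$. For every bounded probability density $\nu$ on $\mathcal X$,

$$\Phi(\Psi)+\mathrm{KL}(\nu\|P[\Psi])=\mathbb E_\nu\Psi+\mathrm{KL}(\nu\|\mu).\tag{1}$$

Suppose that $\Psi=\sum_a\lambda_a\Psi_a$ is a convex combination. Applying (1) with $\nu=P[\Psi]$ to $\Psi$ and to each $\Psi_a$ gives

$$\Phi(\Psi)=\sum_a\lambda_a\big(\Phi(\Psi_a)+\mathrm{KL}(P[\Psi]\,\|\,P[\Psi_a])\big).\tag{2}$$

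We also use two published facts.

- **(F1)** The covariance matrix of $P[\Psi]$ is at most $\sigma^2I$ [11, Theorem 5.1].
- **(F2)** A nonzero linear image in $\mathbb R$ of a log-concave density is log-concave. If its variance is $\tau^2$, its density is at most $1/\tau$ [12, Section 5].

### C. COMMUNICATION NETWORK

At the end of round $t$, every agent broadcasts a message along its out-edges in a digraph $G(t)$. It does not know who receives the message.

*Assumption 3:* There is an integer $B$ such that $G(t)\cup\dots\cup G(t+B-1)$ is strongly connected for every $t$.

The *flooding time* $\Delta$ is the least positive integer with the following property: an item created by any agent in any round $s$, and relayed by all who hold it, reaches every agent by the start of round $s+\Delta$.

Each window of $B$ rounds informs at least one new agent, so $\Delta\le(n-1)B$ for $n\ge2$. On a fixed graph, $\Delta$ is the diameter. We write $\ell=\log_2(2\Delta)$. The agents know neither $B$ nor $\Delta$.

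## III. MAIN RESULTS

### A. DELAYED POOLING ALGORITHM

Agent $i$ keeps a convex function $\Psi_i(t)$ and plays the mean $x_i(t)$ of $p_i(t)=P[\Psi_i(t)]$. Let $\Sigma_i(t)$ be the covariance matrix of $p_i(t)$.

After seeing its loss, the agent builds a surrogate. Dropping the indices, write $x=x_i(t)$, $\Sigma=\Sigma_i(t)$, $f=f_{t,i}$, and set

$$z(y)=\eta\nabla f(x)^\top(y-x),\qquad b(y)=f(y)-f(x)-\nabla f(x)^\top(y-x).$$

The *probes* are the $2m$ points $x\pm\Sigma^{1/2}e_l/16$. Lemma 2 shows that they lie in $\mathcal X$. Let $\hat y$ be a probe at which $b$ is largest. Define

$$c(y)=\eta\big[b(\hat y)+\nabla b(\hat y)^\top(y-\hat y)\big]_+,\qquad q_{t,i}=z+z^2+\frac c2,\tag{3}$$

$$v_i(t)=\mathbb E_{p_i(t)}z^2,\qquad w_i(t)=\mathbb E_{p_i(t)}c,\qquad u_i(t)=v_i(t)+\frac1n\sum_kv_k(t).$$

The agent then forms $\Psi_i^+(t)=\Psi_i(t)+q_{t,i}$. It deposits a fraction $\theta_i(t)\in(0,1]$ of this function in the *pool*

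$$\bar\Psi(t)=\frac{\sum_k\theta_k(t)\Psi_k^+(t)}{\sum_k\theta_k(t)} .$$

After a delay, it withdraws the same weight from that pool. Its current estimate $d_i(t)$ of the necessary delay is called its *level*.

---

**Algorithm 1** Delayed pooling, at agent $i$

Start with $\Psi_i^+(0)=0$ and $\theta_i(0)=0$. For $t=1,\dots,T$:

1. Let $s_i(t)\in\{0,\dots,t-1\}$ be the largest $s$ such that the agent holds all agents' records from all rounds up to $s$. Let $d=d_i(t)$ be the least number in $\{1,2,4,\dots\}$ that is at least $t-s_i(t)$ and at least every level in a record it holds.
2. Call round $t$ *mature* if $t>d$ and $d_i(t-d)=d$. Put $\omega_i(t)=\theta_i(t-d)$ if the round is mature, and $\omega_i(t)=0$ otherwise. Set
$$\Psi_i(t)=(1-\theta_i(t-1))\Psi_i^+(t-1)+\omega_i(t)\bar\Psi(t-d),$$
omitting the last term when $\omega_i(t)=0$.
3. Play $x_i(t)$, compute (3), and set $\Psi_i^+(t)=\Psi_i(t)+q_{t,i}$.
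4. If the round is not mature, set $\kappa_i(t)=0$ and $\theta_i(t)=d^{-2}$. Otherwise set
$$\kappa_i(t)=\min\big\{\Lambda,\ \mathrm{KL}(p_i(t)\,\|\,P[\bar\Psi(t-d)])\big\},$$
$$\theta_i(t)=\min\Big\{1,\ \theta_i(t-1)+\frac{\omega_i(t)\kappa_i(t)+u_i(t-d)/6}{d\Lambda}\Big\}.\tag{4}$$
5. Create and keep the *record* consisting of $i,t,s_i(t),d_i(t),\theta_i(t),v_i(t)$ and the coefficients of $q_{t,i}$. Broadcast every held record that is not yet known to be held by all agents.

---

The records of rounds up to $s$ determine $\bar\Psi(s)$ and $u_i(s)$ through the recursions above. Step 1 ensures $t-d\le s_i(t)$, so every step can be carried out. All the functions $\Psi$ are convex.

Levels never decrease. A *stage* of agent $i$ is a maximal interval of rounds on which its level is constant. In a stage of level $d$, the first $d$ rounds are immature and the others are mature. The gain $\theta_i$ is nondecreasing within a stage. Consequently,

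$$\omega_i(t)\le\theta_i(t-1).\tag{5}$$

Under Assumption 3 we have $t-s_i(t)\le\Delta$, so all levels are less than $2\Delta$.

*Remark 1:* As in [4], the agents have identifiers and know $n,T,L,D,\alpha$. Each round uses $2m+1$ function values and two gradients, and a record contains $O(m)$ numbers. The entries $s_i(\cdot)$ serve as acknowledgments: by round $s+2\Delta$, everyone knows that everyone holds the records of round $s$. A message therefore contains $O(n\Delta m)$ numbers, regardless of $T$. The agents store past records. As with continuous exponential weights in [1], we assume that the required log-concave integrals are computed exactly.

### B. CONVERGENCE OF THE ALGORITHM

Assumptions 1 and 2 are in force throughout this subsection. We begin with the properties of the surrogate.

*Lemma 2:* Fix $t$ and $i$, and drop the indices. The probes lie in $\mathcal X$, and the following statements hold.

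1. $q(y)\le\eta(f(y)-f(x))$ for all $y\in\mathcal X$.
2. $\Phi(\Psi+q)-\Phi(\Psi)\ge(v+w)/3$.
3. If $y\in\mathcal X$ and $\rho=\|y-x\|_{\Sigma^{-1}}\le1/(16\sqrt m)$, then $\eta b(y)\le16\sqrt m\,\rho\,w$.

*Proof:* For $a\ne0$, let $Y=a^\top(y-x)$ with $y\sim p$, and let $\tau^2=a^\top\Sigma a$. By (F2), $\Pr(|Y|>r)\ge1-2r/\tau$. Integrating over $0\le r\le\tau/2$ gives $\mathbb E|Y|\ge\tau/4$. Since $\mathbb EY=0$,

$$\mathbb E[Y]_+\ge\tau/8.\tag{6}$$

In particular, $\max_{y\in\mathcal X}a^\top(y-x)\ge\|a\|_\Sigma/8$ for every $a$. So $\mathcal X$ contains the ellipsoid $\|y-x\|_{\Sigma^{-1}}\le1/8$, and hence the probes.

1) The function $b$ is convex and nonnegative, so $c\le\eta b$. Lemma 1 and $\eta=\beta/4$ give $z^2\le\eta b/2$. Therefore $q\le z+\eta b=\eta(f-f(x))$.

2) We have $|z|\le1/32$ and $0\le c/2\le\eta LD\le1/32$. The inequality $e^{-r}\le1-r+0.6r^2$ holds for $|r|\le0.1$. It yields

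$$e^{-z-z^2}\le1-z-z^2/3.$$

Also $e^{-z-z^2}(1-e^{-c/2})\ge c/3$. Subtracting gives $e^{-q}\le1-z-z^2/3-c/3$. Since $\mathbb E_pz=0$,

$$\Phi(\Psi+q)-\Phi(\Psi)=-\log\mathbb E_pe^{-q}\ge1-\mathbb E_pe^{-q}\ge(v+w)/3.$$

3) Take $a=\nabla b(\hat y)$ and $\delta=a^\top(\hat y-x)$. Convexity and $b(x)=0$ give $0\le b(\hat y)\le\delta$, and Cauchy–Schwarz gives $\delta\le\tau/16$. Moreover, $c/\eta\ge[Y]_+-\delta$. By (6), which is trivial for $a=0$,

$$w/\eta\ge\tau/16\ge b(\hat y).$$

Let $\xi=\Sigma^{-1/2}(y-x)$. The point $y$ is a convex combination of $x$ and the probes, in which the probes have total weight $16\|\xi\|_1\le16\sqrt m\rho\le1$. Hence $b(y)\le16\sqrt m\rho\,b(\hat y)$. ∎

The next theorem is the optimization part of the analysis. It needs no connectivity.

*Theorem 1:* Let $W=\sum_{t,i}w_i(t)$. On every graph sequence, Algorithm 1 satisfies

$$\eta R_T+W/3\le3n\Lambda+n/32.\tag{7}$$

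*Proof:* Each deposit gives its owner a *claim* $(\theta_i(s),\bar\Psi(s))$. This claim is redeemed in round $s+d_i(s)$ if that round belongs to the same stage. Otherwise it is never redeemed.

At the end of round $t$, consider the list of weighted functions consisting of the pairs $(1-\theta_i(t),\Psi_i^+(t))$ and all claims not yet redeemed. Let $S(t)$ be the weighted sum of these functions, and let $Q(t)$ be the weighted sum of their values under $\Phi$. Initially $S(0)=0$ and $Q(0)=0$. Round $t$ changes the list in three steps.

First, agent $i$ merges its retained function and its redeemed claim, if any, into $(1,\Psi_i(t))$. This preserves $S$. By (5), $\Psi_i(t)$ is a convex combination of those functions and the zero function. By (2), $Q$ increases by at least $\omega_i(t)\kappa_i(t)$.

Second, agent $i$ adds $q_{t,i}$. This adds $q_{t,i}$ to $S$. By Lemma 2, it adds at least $(v_i(t)+w_i(t))/3$ to $Q$.

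Third, the deposited fractions are replaced by claims on $\bar\Psi(t)$. This preserves $S$ and, by (2), does not decrease $Q$.

Write $V=\sum_{t,i}v_i(t)$ and $E=\sum_{t,i}\omega_i(t)\kappa_i(t)$. We have shown that

$$S(T)=\sum_{t,i}q_{t,i},\qquad Q(T)\ge E+(V+W)/3.\tag{8}$$

Let $U$ be the total weight of the claims left at time $T$. Let $\nu$ be uniform on $x^*+(\mathcal X-x^*)/T$. The density of $\mu$ is at least $e^{-\Lambda/2}/\mathrm{vol}(\mathcal X)$, so

$$\mathrm{KL}(\nu\|\mu)\le m\log T+\Lambda/2=\Lambda.$$

Apply (1) to every function in the final list, whose total weight is at most $n+U$. Lemma 2 and the Lipschitz bound give

$$Q(T)\le\mathbb E_\nu S(T)+(n+U)\Lambda\le-\eta R_T+n/32+(n+U)\Lambda.\tag{9}$$

It remains to bound $U$. A stage of level $d$ that ends in round $t_1$ leaves at most $d$ claims, each of weight at most $\theta_i(t_1)$. By (4),

$$d\Lambda\,\theta_i(t_1)\le\frac\Lambda d+\sum_{t\text{ in the stage}}\Big(\omega_i(t)\kappa_i(t)+\frac{u_i(t)}6\Big).$$

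The levels of an agent's stages are distinct powers of two, and $\sum_{t,i}u_i(t)=2V$. Summing over stages and agents gives

$$U\Lambda\le2n\Lambda+E+V/3.$$

Substituting this into (9) and comparing with (8) proves (7). ∎

*Remark 2:* A large gain keeps more weight in transit, and each unit of that weight costs $\Lambda$ in (9). Rule (4) raises the gain only when the surplus in (8) covers the cost. This is why no network parameter appears in (7).

We turn to the consensus part.

*Theorem 2:* Under Assumption 3, every agent $i$ satisfies

$$\sum_t\kappa_i(t)\le16\Delta\Lambda\ell,\qquad \sum_t\sqrt{u_i(t)\kappa_i(t)}\le36\Delta\Lambda+\Delta\ell.\tag{10}$$

Call a round *regular* if it is mature for all agents and their levels coincide. At most $6\Delta\ell$ rounds are not regular.

*Proof:* Fix a stage of level $d$, and drop the index $i$. Immature rounds have $\kappa=0$. If $\omega(t)=1$, then $\theta(t-1)=1$ by (5). In that case $\Psi(t)=\bar\Psi(t-d)$, and again $\kappa(t)=0$.

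Every other round of the stage has $\lambda\le\omega(t)<2\lambda$ for one of the $2\log_2d$ values $\lambda\in\{1/2,1/4,\dots,d^{-2}\}$. For a given $\lambda$, these rounds form an interval $J=[t',t'']$.

For $t'\le t\le t''-d$ we have $\theta(t)=\omega(t+d)<2\lambda\le1$, so the cap in (4) is inactive. Also $\theta(t'-1)\ge\omega(t')\ge\lambda$. Telescoping (4) yields

$$\sum_{t=t'}^{t''-d}\Big(\lambda\kappa(t)+\frac{u(t-d)}6\Big)\le\lambda d\Lambda .$$

This controls all but the last $d$ values of $\kappa$ on $J$, and all but the last $2d$ values of $u$. We always have $\kappa\le\Lambda$. By (F1), $u\le2(\eta L\sigma)^2\le1/(512\Lambda)$. Thus

$$\sum_J\kappa\le2d\Lambda,\qquad \sum_Ju\le6\lambda d\Lambda+\frac d{256\Lambda}.$$

Cauchy–Schwarz now gives

$$\sum_J\sqrt{u\kappa}\le d\Lambda\sqrt{12\lambda}+d/8.$$

Sum over $\lambda$, using $\sqrt{12}\sum_{k\ge1}2^{-k/2}<9$. The stage contributes at most $4d\Lambda\log_2d$ to the first sum in (10), and at most $9d\Lambda+(d/4)\log_2d$ to the second. The levels sum to at most $4\Delta$, and $\log_2d\le\ell$. This proves (10).

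The largest level in the network is nondecreasing and takes at most $1+\ell$ values. Suppose that it becomes $d$ in round $t_0$. For as long as it remains $d$, every agent has level $d$ from round $t_0+\Delta$ onward. Hence every round from $t_0+\Delta+d$ onward is regular during that period. At most $3\Delta(1+\ell)\le6\Delta\ell$ rounds are therefore irregular. ∎

One more lemma converts closeness of the densities into closeness of the losses.

*Lemma 3:* In a regular round, fix agents $j,k$, drop the time index, and put $K=\kappa_j+\kappa_k$. Then

$$\|x_j-x_k\|\le2\sigma\sqrt K,\tag{11}$$

$$\eta\big(f_{t,k}(x_j)-f_{t,k}(x_k)\big)\le\frac{w_k}3+18\sqrt{v_kK}+63\sqrt{\frac m\Lambda}\,K.\tag{12}$$

*Proof:* Both $\kappa_j$ and $\kappa_k$ refer to the same measure $\bar p=P[\bar\Psi(t-d)]$. Let $\bar x$ be its mean.

The Hessian of $a\mapsto\log\mathbb E_{\bar p}e^{a^\top(y-\bar x)}$ is the covariance matrix of a linear tilt of $\bar p$. By (F1), it is at most $\sigma^2I$. The Gibbs variational inequality then gives

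$$a^\top(x_j-\bar x)\le\mathrm{KL}(p_j\|\bar p)+\sigma^2\|a\|^2/2 .$$

Optimizing over $a$, we get $\|x_j-\bar x\|\le\sigma\sqrt{2\,\mathrm{KL}(p_j\|\bar p)}$. We also have $\|x_j-\bar x\|\le D=\sigma\sqrt\Lambda$. Hence $\|x_j-\bar x\|\le\sigma\sqrt{2\kappa_j}$. The same holds for $k$, and (11) follows.

Suppose first that $K>10^{-6}/m$. Then $\sqrt K\le1000\sqrt m\,K$. The Lipschitz bound, (11) and $\eta L\sigma\le1/(32\sqrt\Lambda)$ give (12).

Now suppose that $K\le10^{-6}/m$. The truncation at $\Lambda$ is then inactive, so $h=h(p_j,p_k)$ satisfies $h^2\le2K\le1/16$.

Fix $a\ne0$ and put $Y=a^\top(y-x_k)$. Let $\tau_j,\tau_k$ be the standard deviations of $Y$ under $p_j,p_k$. By Chebyshev's inequality, the event $|Y|\le2\tau_k$ has probability at least $3/4$ under $p_k$. It therefore has probability at least $3/4-h\ge1/2$ under $p_j$. By (F2), the latter probability is at most $4\tau_k/\tau_j$. So $\tau_j\le8\tau_k$.

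With $\delta=a^\top(x_j-x_k)=\int Y(p_j-p_k)$, Cauchy–Schwarz gives

$$\delta^2\le h^2\int Y^2(\sqrt{p_j}+\sqrt{p_k})^2\le2h^2(65\tau_k^2+\delta^2).$$

Thus $\delta^2\le150h^2\tau_k^2$. Since $a$ is arbitrary,

$$\rho^2:=\|x_j-x_k\|_{\Sigma_k^{-1}}^2\le300K .$$

In particular, $16\sqrt m\rho\le1/3$. The left side of (12) equals $z(x_j)+\eta b(x_j)$, where $z$ and $b$ are those of agent $k$. The first term is at most $\sqrt{v_k}\,\rho\le18\sqrt{v_kK}$. The second is at most $w_k/3$ by Lemma 2. ∎

We can now state the main result.

*Theorem 3:* Suppose that Assumptions 1 and 2 hold. On every graph sequence, Algorithm 1 ensures

$$R_T\le\frac{25\,nm}\beta\log T.\tag{13}$$

If Assumption 3 also holds, then for all agents $j,k$,

$$R_{T,j}\le\frac{12000\,n\Delta m}\beta\Big(\log T+\log_2(2\Delta)\sqrt{\log T}\Big),\tag{14}$$

$$\sum_{t=1}^T\|x_j(t)-x_k(t)\|^2\le134\,D^2\Delta\log_2(2\Delta).\tag{15}$$

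*Proof:* Since $W\ge0$, (7) gives $R_T\le(24nm\log T+n/8)/\beta$. This implies (13).

For (15), use (11) and (10) in regular rounds and the diameter bound in the other rounds. The total is at most $4\sigma^2\cdot32\Delta\Lambda\ell+6\Delta\ell D^2=134D^2\Delta\ell$.

For (14), note that

$$R_{T,j}-R_T=\sum_{t,k}\big(f_{t,k}(x_j(t))-f_{t,k}(x_k(t))\big).$$

In any round, Cauchy–Schwarz and the definition of $u_i$ give

$$\sum_k\sqrt{v_k(\kappa_j+\kappa_k)}\le n\sqrt{u_j\kappa_j}+\sum_k\sqrt{u_k\kappa_k}.$$

Sum (12) over $k$ and over the regular rounds, and apply Theorem 2. Each irregular round contributes at most $n\eta LD\le n/32$. We obtain

$$\eta(R_{T,j}-R_T)\le\frac W3+36n(36\Delta\Lambda+\Delta\ell)+2016\,n\Delta\ell\sqrt{m\Lambda}+\frac{3n\Delta\ell}{16}.$$

Adding (7) cancels $W/3$ and leaves

$$\eta R_{T,j}\le1300\,n\Delta\Lambda+2053\,n\Delta\ell\sqrt{m\Lambda}.$$

Substituting $\Lambda=2m\log T$ and $\eta=\beta/4$ gives (14). ∎

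*Remark 3:* When $\log T\ge\ell^2$, bound (14) is $O(n\Delta m\beta^{-1}\log T)$. Under Assumption 3 with $n\ge2$, this is $O(n^2Bm\beta^{-1}\log T)$. No lower bound on the gradients or on any edge weights is involved. We have not optimized the numerical constants.

*Corollary 1:* Suppose that Assumptions 1–3 hold and that every $\nabla f_{t,i}$ is $M$-Lipschitz. Run Algorithm 1 with $c\equiv0$, so that it uses only the gradient at $x_i(t)$. Then (13) and (15) hold, and (14) holds with the additional term $67nMD^2\Delta\ell$.

*Proof:* Parts 1 and 2 of Lemma 2 remain valid with $w=0$. Part 3 was used only to bound $b(x_j)$ in Lemma 3. Replace that step by $b(x_j)\le\frac M2\|x_j-x_k\|^2$, and sum using (15). ∎

## IV. WORST-CASE EXAMPLES

This section shows by example that the orders in Theorem 3 are optimal and that extra queries are needed. We take

$$\mathcal X=\Big[-\frac1{2\sqrt m},\frac1{2\sqrt m}\Big]^m,\qquad D=1,\qquad L=4,\qquad \alpha=\frac2{11}.$$

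Multiplying all losses by a constant scales the regrets and $1/\beta$ equally.

The network has $n\ge2$ agents. It is a directed cycle in rounds divisible by $B$ and has no edges in other rounds. Thus $\Delta=(n-1)B$. Repeating a loss until its information can arrive is a standard device [3], [5], [13]. We include the details because Theorem 5 needs a version with small gradients.

Fix $0<\varepsilon\le1$. Draw the coordinates of $\zeta\in\mathcal X$ independently, each with density $2\sqrt m\cos^2(\pi\sqrt m\,\zeta_l)$. Perform $mN$ trials, cycling through the coordinates. A trial on coordinate $l$ draws a fresh sign $y\in\{-1,1\}$ with mean $\varepsilon\zeta_l$ and has loss

$$\varphi(x)=(\varepsilon x_l-y)^2.$$

Since $|\varepsilon x_l-y|\le3/2$, this loss is $3\varepsilon$-Lipschitz and $(2/9)$-exp-concave.

*Lemma 4:* For each coordinate $l$ and each $r=0,\dots,N-1$, consider the trial on $l$ that follows $r$ earlier trials on $l$. If the decision $x$ depends only on earlier trials and independent randomness, then

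$$\mathbb E[\varphi(x)-\varphi(\zeta)]\ge\Big(\frac{4r}3+\frac{4\pi^2m}{\varepsilon^2}\Big)^{-1}.$$

These lower bounds sum to at least $\frac{3m}4\log\big(1+\frac{N\varepsilon^2}{30m}\big)$.

*Proof:* The expectation equals $\varepsilon^2\mathbb E(x_l-\zeta_l)^2$. We use the van Trees inequality [14]. For a smooth prior density that vanishes at the endpoints of its interval, it bounds the Bayes mean squared error below by the reciprocal of the sum of two terms: the Fisher information of the prior and the expected Fisher information of the data.

Here the prior has information $4\pi^2m$. Each of the $r$ relevant trials has information $\varepsilon^2/(1-\varepsilon^2\zeta_l^2)\le4\varepsilon^2/3$. This proves the first claim. The second follows by comparison with an integral, since $3\pi^2<30$. ∎

*Theorem 4:* In this setting, consider any algorithm, possibly randomized, with unrestricted messages and full access to its revealed losses. There is a loss sequence for which

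$$\mathbb ER_T\ge\frac34\,nm\log\Big(1+\frac{\lfloor T/m\rfloor}{30m}\Big).$$

For each agent $j$, there is also a loss sequence for which

$$\mathbb ER_{T,j}\ge\frac3{16}\,n\Delta m\log\Big(1+\frac{\lfloor T/(m\Delta)\rfloor}{30m}\Big).$$

*Proof:* Rounds left over in either construction have zero losses. For the first claim, take $\varepsilon=1$, perform one trial per round, and give its loss to every agent. Then apply Lemma 4 to each agent.

For the second claim, let $k=\lfloor n/2\rfloor$ and perform one trial per block of $kB$ rounds. Throughout the block, give its loss to the $n-k$ agents whose distance to $j$ is at least $k$. Give zero loss to the others.

Only $k-1$ communication rounds of the block precede the last decision of $j$ in that block. So its decisions depend only on earlier trials. Lemma 4 gives

$$\mathbb ER_{T,j}\ge(n-k)kB\cdot\frac{3m}4\log\Big(1+\frac{\varepsilon^2\lfloor T/(mkB)\rfloor}{30m}\Big).\tag{16}$$

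Take $\varepsilon=1$, and use $n-k\ge n/2$ and $\Delta/2\le kB\le\Delta$. In both cases, some realization of the trials attains at least the average. ∎

*Remark 4:* Once $T$ is large in terms of $m$ and $\Delta$, these bounds match (13) and (14) up to absolute constants. If all agents play the same decision, then $R_T=R_{T,j}$. The second lower bound then applies to the local regret as well, and it exceeds (13) by a factor of order $\Delta$.

*Theorem 5:* In the same setting, let $n=2$, $m=1$ and $N=\lfloor T/\Delta\rfloor\ge1$. Suppose that a deterministic algorithm guarantees $R_T\le\Gamma$ on all admissible loss sequences, where $\Gamma\ge0$. Suppose also that

$$\varepsilon:=11\,e^{2\Gamma/(3\Delta)}/\sqrt N\le1/12.$$

1. Some loss sequence forces $\sum_t|x_1(t)-x_2(t)|\ge\Delta/(3\varepsilon)$.
2. If the algorithm accesses each $f_{t,i}$ only through its value and derivative at $x_i(t)$, then some loss sequence forces $\max_jR_{T,j}\ge\Delta/(24\varepsilon)-1/2$.

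In particular, if $\Gamma=C\log T$ and $\Delta>4C/3$ are given, both lower bounds are $\Omega(T^{1/2-2C/(3\Delta)})$ as $T\to\infty$.

*Proof:* 1) Use the construction leading to (16) with $j=2$. Agent 2 has zero losses, so $R_{T,1}=R_T\le\Gamma$. Since $121/30>e^{4/3}$, (16) gives $\mathbb ER_{T,2}\ge\Gamma+\Delta$. Fix a realization with $R_{T,2}\ge\Gamma+\Delta$.

Put $Z=\sum_t|x_1(t)-x_2(t)|$. The losses are $3\varepsilon$-Lipschitz, so $\Delta\le R_{T,2}-R_{T,1}\le3\varepsilon Z$. This proves the first claim. It also gives

$$R_{T,1}+R_{T,2}\ge2R_{T,2}-3\varepsilon Z\ge-3\varepsilon Z.\tag{17}$$

2) Keep this realization and its minimizer $x^*$. Let $I_{t,i}$ be the segment joining $x_i(t)$ and $x^*$. Define

$$\chi_{t,i}(x)=\sqrt{\operatorname{dist}(x,I_{t,i})^2+T^{-2}}-T^{-1},\qquad \psi_{t,i}=-\log(1-\chi_{t,i}/2).$$

The function $\chi_{t,i}$ is convex, differentiable and $1$-Lipschitz, with values in $[0,1]$. Hence $\psi_{t,i}$ is nonnegative, differentiable, $1$-Lipschitz and $1$-exp-concave.

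The modified losses $f_{t,i}+\psi_{t,i}$ are therefore $4$-Lipschitz. They are also $(2/11)$-exp-concave, because

$$e^{-\frac2{11}(f+\psi)}=\big(e^{-2f/9}\big)^{9/11}\big(e^{-\psi}\big)^{2/11}$$

is a weighted geometric mean of positive concave functions.

Both $\psi_{t,i}$ and its derivative vanish on $I_{t,i}$. By induction on $t$, the algorithm makes the same observations and decisions as before. The point $x^*$ is still a minimizer.

On the real line,

$$\operatorname{dist}(x_1(t),I_{t,2})+\operatorname{dist}(x_2(t),I_{t,1})=|x_1(t)-x_2(t)|.$$

Also $\psi_{t,i}\ge(\operatorname{dist}(\cdot,I_{t,i})-1/T)/2$. So the modification raises $R_{T,1}+R_{T,2}$ by at least $Z/2-1$. By (17) and $\varepsilon\le1/12$, the new sum is at least $Z/4-1$. One of the two regrets is at least half of this, and part 1 completes the proof. ∎

*Remark 5:* The analyses in [4] and [5] rest on making the accumulated distance between agents logarithmic or smaller. Part 1 shows that, for deterministic algorithms, such a bound cannot hold uniformly over the losses together with (13) when $\Delta$ is large. The disagreement has to be tolerated and its effect on the losses controlled. The probes in (3) provide this control, and part 2 shows that some additional access to the losses is unavoidable.

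## V. CONCLUSION

For differentiable, Lipschitz, exp-concave losses on a compact convex set, we have given one algorithm with two guarantees on jointly strongly connected unbalanced digraphs. Its local regret has the optimal order attainable without communication. For large horizons, every agent's global regret also has the optimal worst-case order. The algorithm uses neither out-degrees nor a known bound on the flooding time. Two questions remain open: whether the lower-order term in (14) can be removed, and whether the same guarantees are possible with $O(m)$ numbers per message and the computational cost of a Newton step.
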